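# Sharpness, Rank, and Sample-Size Scaling in Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest step-size at which a network has a stable interpolating minimum is set by the least sharpness of such minima. For deep polynomial networks, Crăciun and Ghoshdastidar [2026] proved a computable lower bound on this quantity. Their bound decays like $1/N$ in the sample size, and they left a matching upper bound open. We replace the sample size by a weighted geometric mean of the ranks of Hadamard powers of the data Gram matrix. The new bound contains the earlier one, and its data factor is at least $\exp(-O(\log^2 d_0))$ in input dimension $d_0$, uniformly in $N$. We then prove matching upper bounds for sufficiently deep and wide networks. For even activation degree $r$, they determine the least sharpness within a factor $11r$ on every dataset with non-parallel inputs. For every $r\ge2$ and $N=d_0^{\alpha}$ random binary inputs, they give the exact exponent of the data factor, which grows only logarithmically in $\alpha$. The main tool is a realization theorem: below the last hidden layer of such a network, the chain rule is the only constraint linking the forward and backward passes of different layers.

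## 1 Introduction

Linear stability of gradient descent (GD) at a minimum is decided by the largest Hessian eigenvalue $\lambda_{\max}$, called the *sharpness*. An overparametrized network has many interpolating minima. The quantity that belongs to the architecture and the data is therefore the *least sharpness*

$$\lambda_{\rm flat}:=\inf\{\lambda_{\max}(\nabla^2L(\theta)):L(\theta)=0\},\qquad L(\theta)=\frac1N\sum_{n=1}^N\|y_n-p_\theta(x_n)\|^2 .$$

For linear networks it is known exactly [Mulayoff and Michaeli, 2020, Fang et al., 2026]. We study networks with activation $z\mapsto z^r$, $r\geq 2$, depth $h\ge2$, and widths $d_0,\dots,d_h$. Put

$$k_i=r^{i-1},\quad w_i=r^{h-i},\quad \kappa=\sum_{i=1}^hw_i,\quad \omega_i=\frac{w_i}\kappa,\quad \rho=\sum_{j=1}^{h-1}jr^j,\quad \delta=\prod_{i=2}^hd_{i-1}^{(1-r)\omega_i}.$$

Crăciun and Ghoshdastidar [2026] bound $\lambda_{\rm flat}$ from below by a product of three terms: a label term, the architecture factor

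$$\mathcal A:=\kappa\, r^{\rho/\kappa}\delta\asymp r^{2h-2}\delta,$$

and the data factor $\frac2N\lambda^+_{\min}((X^\top X)^{\circ k_h})$. For unit inputs, the data factor is at most $2/N$ whenever this Hadamard power is nonsingular. They ask for a better data factor, for a matching upper bound, and whether wide networks really have flatter minima. We address all three questions.

**Lower bound on the sharpness.** The neurons of layer $i$ are polynomials of degree $k_i$. In early layers they span a small space, however many samples there are. These layers also carry the largest weights $\omega_i$.

**Theorem 1 (Computable rank bound).** *Let $R_i=\operatorname{rank}(X^\top X)^{\circ k_i}$. Put $m_1=R_1^2$ and, for $i\ge2$, put $m_i=R_i$ if $r$ is even and $m_i=R_iR_{i-1}$ if $r$ is odd. For arbitrary widths and $Y\neq0$, every interpolating minimum satisfies*

$$\lambda_{\max}(\nabla^2L(\theta^*))\ \ge\ \underbrace{\frac{2}{\min\{N,\ 4\prod_{i=1}^hm_i^{\omega_i}\}}}_{\text{data factor}}\cdot\ \mathcal A\ \cdot\ \underbrace{\frac1N\sum_{n=1}^N\|x_n\|^{2k_h/\kappa}\|y_n\|^{2-2/\kappa}}_{\text{label factor}} .$$

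*The data factor is at least $\exp(-C\log^2(2d_0))$ for an absolute constant $C$.*

Call the architecture **deep and wide** for $X$ if

$$h\ge3,\qquad (X^\top X)^{\circ k_{h-2}}\text{ is nonsingular},\qquad r^{h-2}\ge\log N,\qquad \min_{0<i<h}d_i\ge C_rN(N+d_h),$$

where $C_r$ is the constant of Theorem 4. The first three conditions hold for all large $h$ when the inputs are nonzero and pairwise non-parallel.

For several optimizers, the linear stability threshold has the form $\eta\lambda_{\max}=c_{\rm opt}$ [Cohen et al., 2022, Crăciun and Ghoshdastidar, 2026, Appendix C]. The constant is $2$ for GD, $2\frac{1+\beta_1}{1-\beta_1}$ for exponential-moving-average heavy ball, and $2\epsilon\frac{1+\beta_1}{1-\beta_1}$ for Adam linearized at the minimum. The critical step-size is thus $\eta_{\rm crit}:=c_{\rm opt}/\lambda_{\rm flat}$.

**Corollary 2 (Two-sided bounds on the critical step-size).** *Let all inputs and labels have unit norm, and let the architecture be deep and wide. Then*

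$$\frac{c_{\rm opt}}{22r\,\mathcal A}\ \le\ \eta_{\rm crit}\ \le\ \frac{c_{\rm opt}\exp(C\log^2(2d_0))}{\mathcal A}.$$

*Fix $r$ and $\alpha>0$, let $d_0\to\infty$, and draw $N=d_0^{\alpha+o(1)}$ inputs independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. With probability tending to one,*

$$\eta_{\rm crit}=\frac{c_{\rm opt}}{\mathcal A}\,d_0^{E_r(\alpha)+o(1)},\qquad E_r(\alpha):=(r-1)\sum_{i\ge1}r^{-i}\min\{\alpha,a_i\}.$$

*Here $a_1=1$ and, for $i\ge2$, $a_i=k_i$ if $r$ is even and $a_i=k_i+k_{i-1}$ if $r$ is odd. For even $r$, the same holds for uniform inputs on the sphere.*

**Direct implications.** First, in the deep and wide regime, $r^{2h}\delta$ is the true order of the least sharpness, with constants depending only on $r$ and $d_0$. Width does flatten the flattest minima, at exactly the rate $\delta$.

Second, the factor $1/N$ is far from the truth once $N\gg d_0$. For quadratic activations, $E_2(2^j)=1+j/2$. With $N=d_0^8$ samples, the earlier computable bound has data factor of order $d_0^{-8}$, while the true factor is $d_0^{-5/2+o(1)}$.

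Third, the formula for the exponent depends on the parity of $r$. An even activation forces all activation vectors of a layer to share a common direction, and an odd one does not.

Our contributions are as follows.

- **A rank bound** for all data, depths and widths, which contains the previous bound as its one-point case (Theorem 3).
- **Matching upper bounds**, on general data for even $r$ (Theorem 4) and on random designs for all $r\ge2$ (Corollary 5).
- **A realization theorem** that lets the layers of an interpolating network be designed independently (Theorem 6).

These results concern the existence of stable minima. We do not claim that training finds the flattest ones. Section 2 states the main results, Section 3 reviews related work, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Main Results

**Notation and Setting.** The parameters are $\theta=(W_1,\dots,W_h)$ with $W_i\in\mathbb R^{d_i\times d_{i-1}}$. The data matrices $X,Y$ have columns $x_n,y_n$, and we assume $Y\ne0$. The forward pass is

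$$b_1=x,\qquad z_i=W_ib_i,\qquad b_{i+1}=z_i^{\circ r},\qquad p_\theta=z_h,$$

where $\circ$ denotes entrywise operations. The backward pass is $A_h=I$ and $A_i=A_{i+1}W_{i+1}\operatorname{diag}(rz_i^{\circ(r-1)})$.

A *form* is a homogeneous polynomial in $x$, and $\partial f$ is the Jacobian of $f$ in $x$. The entries of $z_i$ are forms of degree $k_i$. We write $\lambda_{\min}^+$ for the smallest positive eigenvalue. The chain rule and the recursion for $A_i$ give

$$D_\theta p_\theta(x)[U]=\sum_iA_iU_ib_i,\qquad A_i\,\partial z_i=\partial p_\theta,\qquad A_iz_i=w_ip_\theta. \tag{1}$$

At an interpolating minimum, $\nabla^2L[U,U]=\frac2N\sum_n\|D_\theta p_\theta(x_n)[U]\|^2$.

### 2.1 Sharpness Bounds at Interpolating Minima

Fix an interpolating minimum $\theta^*$ and write $p=p_{\theta^*}$. A *test measure* is a nonzero, finitely supported positive measure $\nu$ on the unit sphere such that $p\ne0$ on its support and

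$$\int f^2\,d\nu\le\frac1N\sum_nf(x_n)^2\quad\text{for all forms $f$ of degree }k_h. \tag{2}$$

By (2), all interpolating networks agree on the support of $\nu$.

Let $s$ be the size of the support. Let $R_i(\nu)$ be the dimension of the space of forms of degree $k_i$ restricted to the support, and put $n_i=\min\{d_i,R_i(\nu)\}$. Let $\pi$ be the probability measure proportional to $\|p\|^\beta\nu$, where $\beta=2-2/(\kappa-w_1)$, and let $\sigma=\lambda_{\min}^+(\int xx^\top d\pi)$. Define

$$m_1(\nu)=\min\{s,\ n_1R_1(\nu),\ 1/\sigma\},\qquad m_i(\nu)=\begin{cases}\min\{s,n_i\}&r\text{ even},\\ \min\{s,n_in_{i-1}\}&r\text{ odd},\end{cases}\quad(i\ge2).$$

**Theorem 3 (Sharpness lower bound).** *For every test measure $\nu$,*

$$\lambda_{\max}(\nabla^2L(\theta^*))\ \ge\ \frac{2\mathcal A}{\min\{s,\ 4\prod_{i=1}^hm_i(\nu)^{\omega_i}\}}\int\|p\|^{2-2/\kappa}\,d\nu .$$

**Recovery of the previous bound.** Let $P$ have columns $x_n^{\otimes k_h}$, and put $\lambda_0=\lambda^+_{\min}(P^\top P)=\lambda^+_{\min}((X^\top X)^{\circ k_h})$. Let $x$ be a unit vector with $x^{\otimes k_h}\in\operatorname{range}P$ and $p(x)\neq0$. Then $PP^\top\succeq\lambda_0\,x^{\otimes k_h}(x^{\otimes k_h})^\top$, so the point mass $\lambda_0/N$ at $x$ is a test measure. Theorem 3 gives the bound $\frac2N\lambda_0\mathcal A\|p(x)\|^{2-2/\kappa}$. Its supremum over $x$ is Theorem 3 of Crăciun and Ghoshdastidar [2026], with the same constant.

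**A width-free description.** For matrices $G=(G_n)_{n\le N}$ with $d_h$ rows and vectors $b=(b_n)_{n\le N}$, put

$$\ell(G,b):=\lambda_{\max}\Big(\frac1N\sum_nG_n^\top G_n\otimes b_nb_n^\top\Big)=\frac1N\lambda_{\max}\Big(\big[\langle b_n,b_m\rangle\,G_nG_m^\top\big]_{n,m}\Big).$$

A *profile* consists of matrices $J_n\in\mathbb R^{d_h\times d_0}$ with $J_nx_n=k_hy_n$, together with *layers* $(\zeta_i,G_i)$ for $1\le i<h$. Here $\zeta_i$ is a vector of any finite number of forms of degree $k_i$, and the matrices $G_{i,n}$ satisfy

$$G_{i,n}\,\partial\zeta_i(x_n)=J_n\qquad(1\le n\le N). \tag{3}$$

No relation between $\zeta_i$ and $\zeta_{i+1}$ is required. Writing $\zeta_{i,n}=\zeta_i(x_n)$, Euler's identity and (3) give $G_{i,n}\zeta_{i,n}=w_iy_n$.

Set $G_{h,n}=I$ and $c_{1,n}=x_n$. Let $c_{i+1,n}$ be the scalar $\|\zeta_{i,n}\|^r$ for even $r$, and the vector $\|\zeta_{i,n}\|^{r-1}\zeta_{i,n}$ for odd $r$. Define

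$$\Lambda:=\inf_{\text{profiles}}\ \prod_{i=1}^h\ell(G_i,c_i)^{\omega_i}.$$

This number does not depend on the hidden widths.

**Theorem 4 (Matching upper bound).** *For each $r\geq2$ there is a constant $C_r$ such that the following hold.*

*(a) If $r$ is even, then $\lambda_{\rm flat}\ge2\delta\Lambda$ for all data and all widths.*

*(b) If $h\ge3$, the matrix $(X^\top X)^{\circ k_{h-2}}$ is nonsingular, and all hidden widths are at least $C_rN(N+d_h)$, then*

$$\lambda_{\rm flat}\le 8r\,N^{(r-1)/\kappa}\,\delta\Lambda .$$

If $r^{h-2}\ge\log N$, then $N^{(r-1)/\kappa}\le \mathrm e$. For even $r$ and every deep and wide architecture, we therefore have

$$2\delta\Lambda\le\lambda_{\rm flat}\le22r\,\delta\Lambda .$$

**A computable upper bound.** Suppose that $\|x_n\|=1$ and $\|y_n\|\le1$. Choose any $\zeta_i$ with $\|\zeta_i(x)\|=\|x\|^{k_i}$ for all $x$. Differentiating this identity gives $\zeta_{i,n}^\top\partial\zeta_i(x_n)=k_ix_n^\top$. Hence $G_{i,n}=w_iy_n\zeta_{i,n}^\top$ and $J_n=k_hy_nx_n^\top$ define a profile, in which all $c_{i,n}$ have unit norm. Theorem 4(b), together with (6) and (7) below, gives for deep and wide architectures

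$$\lambda_{\rm flat}\ \le\ 22r\,\mathcal A\prod_{i<h}\lambda_{\max}\Big(\frac1N\sum_n\zeta_{i,n}\zeta_{i,n}^\top\Big)^{\omega_i}\ \le\ 22r\,\mathcal A. \tag{4}$$

For $\zeta_i(x)=x^{\otimes k_i}$, the eigenvalues in (4) are $\lambda_{\max}((X^\top X)^{\circ k_i})/N$. Thus the earlier $1/N$ law is tight when $\lambda_{\max}(X^\top X)$ is bounded and $\max_n\|y_n\|=1$.

**Random design.** With many samples, other choices of $\zeta_i$ are better, and they attain the rank bound.

**Corollary 5 (Random design).** *The following statements hold simultaneously for all unit-norm labels and all deep and wide architectures.*

*(a) Let $r$ be even, $d_0\ge2$ and $N\ge3$, and let the inputs be i.i.d. uniform on the unit sphere. Put $M_i=\binom{d_0+k_i-1}{k_i}$ and $\Phi=\prod_{i<h}\min\{N,M_i\}^{-\omega_i}$. With probability at least $1-CN^{-5}$,*

$$c\,\mathcal A\,\Phi\le\lambda_{\rm flat}\le Cr\log(d_0)\,\mathcal A\,\Phi,$$

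*where $c,C>0$ are absolute constants.*

*(b) Fix $r\ge2$ and $\alpha>0$. Let $d_0\to\infty$ and $N=d_0^{\alpha+o(1)}$. Let the inputs be i.i.d. uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ or, if $r$ is even, on the sphere. With probability tending to one, $\lambda_{\rm flat}=\mathcal A\,d_0^{-E_r(\alpha)+o(1)}$. Moreover, the nonsingularity condition then follows from $r^{h-2}\ge\log N$.*

As $N\to\infty$ at fixed $d_0$ in part (a), estimate (10) below shows that $\Phi$ tends to

$$\exp\Big(-\frac{r-1}{2r\log r}\log^2d_0+O(\log d_0)\Big).$$

The order $\log^2d_0$ in Theorem 1 is therefore optimal.

### 2.2 Realization of Forward and Backward Passes

The upper bound requires turning a profile into a network. We call a family $(G_n)$ *independent* if its $Nd_h$ rows are linearly independent. Put $N_0=2^rN^2+N(d_h+1)$.

**Theorem 6 (Realization).** *Let $h\ge3$ and let $(X^\top X)^{\circ k_{h-2}}$ be nonsingular. Take layers $1,\dots,h-2$ of a profile, where $\zeta_i$ has at most $d_i-N_0$ entries. Take vectors $\zeta_{h-1,n}\in\mathbb R^{d_{h-1}}$ and a matrix $W_h$ with $W_h\zeta_{h-1,n}^{\circ r}=y_n$. Assume that the family $G_{h-1,n}:=W_h\operatorname{diag}(r\zeta_{h-1,n}^{\circ(r-1)})$ is independent.*

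*Then there is a sequence of interpolating minima along which*

$$z_i(x_n)\to\zeta_{i,n},\qquad A_i(x_n)\to G_{i,n}\qquad(i<h,\ n\le N),$$

*where the limits are padded with zeros.*

By (3), the mismatch between two consecutive layers, as seen from sample $n$, vanishes to second order at $x_n$. The proof cancels it with extra neurons that almost vanish at $x_n$ and receive no backward signal from the other samples. Their contribution to the Hessian tends to zero.

## 3 Related work

**Sharpness of deep linear networks.** Mulayoff and Michaeli [2020] computed the least sharpness for whitened inputs, and Marion and Chizat [2024] gave two-sided bounds for scalar outputs. Kamber and Parhi [2025] computed the sharpness of every minimizer in deep matrix factorization. Fang et al. [2026] determined the least sharpness for arbitrary input covariance, which settles the case $r=1$.

**Polynomial networks.** The closest work is Crăciun and Ghoshdastidar [2026]. The weights $w_i$, the factor $\mathcal A$, and the telescoping product in Step 2 of Appendix B.2 are theirs. They apply this product at a single input, whereas we apply it to traces over low-dimensional spaces of perturbations.

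For two-layer networks, Vardhan et al. [2026] study the least Hessian *trace* on Gaussian data, for a class of activations that includes even monomials. They obtain the width exponent $-(r-1)/(r+1)$, which is that of $\delta$ at $h=2$. We know of no earlier matching upper bound on $\lambda_{\rm flat}$ for deep polynomial networks.

| Setting | Result | Reference |
|---|---|---|
| Deep linear | Exact least sharpness | Fang et al. [2026] |
| Two-layer homogeneous | Order of the least Hessian trace | Vardhan et al. [2026] |
| Deep polynomial | One-point lower bound | Crăciun and Ghoshdastidar [2026] |
| Deep polynomial | Rank bound and matching upper bounds | Theorems 3 and 4, Corollary 5 |

Table 1: Results on flattest minima.

**Related techniques.** Several ingredients have precedents. Inputs with a nonzero mean are known to create a large Hessian eigenvalue [LeCun et al., 1991]. Marion and Chizat [2024] test the Hessian along the weight matrices themselves. Wen et al. [2023] build flat minima from neurons dedicated to single samples. The thresholds $N\approx d_0^k$ are familiar from kernel regression [Ghorbani et al., 2021].

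## 4 Discussion and Conclusion

In the deep and wide regime, the least sharpness has the depth and width dependence predicted by the earlier lower bound. Its dependence on the sample size is much weaker than that bound suggests, because each layer stops benefiting from new samples once its space of polynomials is exhausted.

Three limitations remain. The upper bounds need widths of order $N^2$ and enough depth to fit arbitrary labels, so for narrow or shallow networks we have only the lower bounds. For odd $r$, we match the data factor on the hypercube, but not on the sphere or on general data. Finally, the minima of Theorem 6 may have very large weights, and the least sharpness under a bound on the weights may be larger.

## A Proof of the Realization Theorem

### A.1 Preparatory Lemmas

The *evaluation vector* of a form $f$ is $(f(x_n))_{n\le N}$. Let $V_i\subseteq\mathbb R^N$ be the space of evaluation vectors of forms of degree $k_i$. Its dimension is $\operatorname{rank}(X^\top X)^{\circ k_i}$. The hypothesis of Theorem 6 says that $V_{h-2}=\mathbb R^N$, so in particular every $x_n$ is nonzero.

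We use the polarization identity

$$\sum_{\xi\in\{\pm1\}^r}\xi_1\cdots\xi_r\Big(\sum_j\xi_jv_j\Big)^r=2^rr!\,v_1\cdots v_r. \tag{5}$$

It shows that $V_{i+1}$ is spanned by the entrywise $r$-th powers of vectors in $V_i$.

**Lemma 7 (Second-order vanishing).** *Let $\mathcal I_{i,n}$ be the span of the evaluation vectors of products $v_1\cdots v_r$, where the $v_j$ are forms of degree $k_i$ and $v_1(x_n)=v_2(x_n)=0$.*

1. *If $f$ is a form of degree $k_{i+1}$ with $\partial f(x_n)=0$, then its evaluation vector lies in $\mathcal I_{i,n}$.*
2. *If $V_i=\mathbb R^N$, then $\mathcal I_{i,n}$ contains every vector whose $n$-th entry is zero.*

*Proof.* For part 1, choose linear coordinates $t_1,\dots,t_{d_0}$ in which $x_n=(1,0,\dots,0)$. Every monomial of $f$ has degree at least two in $t_2,\dots,t_{d_0}$. Split it into $r$ monomials of degree $k_i$, placing one of these variables in each of the first two. For part 2, take the $r$-th powers of the standard basis vectors with index different from $n$. □

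The next lemma is a special case of a classical criterion [Penrose, 1955].

**Lemma 8 (Two-sided linear equation).** *Suppose that $A$ has full row rank, the rows of $Z$ lie in the row space of $B$, and $AZ=HB$. Then some $W$ satisfies $WB=Z$ and $AW=H$.*

*Proof.* Choose $W_0$ with $W_0B=Z$, and put $W=W_0+A^+(H-AW_0)$. Since $AA^+=I$, we get $AW=H$. Also $WB=Z+A^+(HB-AZ)=Z$. □

### A.2 Proof of Theorem 6

We work downward from $i=h-1$. For each $i$ we construct a matrix $Z_i\in\mathbb R^{d_i\times N}$ with rows in $V_i$ and an independent family $(\hat A_{i,n})$. The columns of $Z_i$ and the matrices $\hat A_{i,n}$ will be as close as we wish to the prescribed limits. For $i\le h-2$, the matrix $Z_i$ will be the evaluation of a vector of forms $\hat z_i$ satisfying $\hat A_{i,n}\,\partial\hat z_i(x_n)=J_n$.

For $i=h-1$, use the given vectors and matrices. This is allowed because $V_{h-1}=\mathbb R^N$. Now let $i\le h-2$, assume that layer $i+1$ has been constructed, and write $(\zeta,G)$ for $(\zeta_i,G_i)$.

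*Step 1: general position.* Append to $\zeta$ at most $N$ small forms of degree $k_i$ whose $r$-th powers have evaluation vectors spanning $V_{i+1}$. Give them zero columns in each $G_n$. Next append $Nd_h$ zero forms, and give them small columns that make $(G_n)$ independent. Both operations preserve (3).

Now $\zeta(x_n)\ne0$ for each $n$, because some form of degree $k_{i+1}$ is nonzero at $x_n$. Replace $(\zeta,G_n)$ by $(T\zeta,G_nT^{-1})$ for a generic $T$ close to the identity. This preserves (3) and independence. It preserves the spanning property because rank is lower semicontinuous. After this replacement, all entries of all $\zeta(x_n)$ are nonzero. Let $Z$ be the matrix with columns $\zeta(x_n)$.

*Step 2: the mismatch.* Define

$$H_n^0=G_n\operatorname{diag}\big(r\zeta(x_n)^{\circ(r-1)}\big)^{-1},\qquad F_n=\hat A_{i+1,n}Z_{i+1}-H^0_nZ^{\circ r}.$$

If $i<h-2$, then $F_n$ is the evaluation of $\hat A_{i+1,n}\hat z_{i+1}-H_n^0\zeta^{\circ r}$. The Jacobian of this vector of forms at $x_n$ is $J_n-J_n=0$. If $i=h-2$, then the $n$-th column of $F_n$ is $ry_n-w_{h-2}y_n/r=0$.

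In both cases, Lemma 7 places the rows of $F_n$ in $\mathcal I_{i,n}$. This space has dimension at most $N$, so $F_n$ is the evaluation of

$$f_n=\sum_{l\le N}a_{n,l}\,v_{n,l,1}\cdots v_{n,l,r},\qquad a_{n,l}\in\mathbb R^{d_h},\quad v_{n,l,1}(x_n)=v_{n,l,2}(x_n)=0 .$$

*Step 3: correcting neurons.* Let $\tau>0$. For each $n$, each $l$ and each $\xi\in\{\pm1\}^r$, append the form

$$u_{n,l,\xi}=\tau(\xi_1v_{n,l,1}+\xi_2v_{n,l,2})+\tau^3\sum_{j\ge3}\xi_jv_{n,l,j}.$$

In total we have appended at most $N_0$ forms. Pad with zero forms to obtain $\hat z_i$ with $d_i$ entries, and let $Z_i$ be its evaluation.

Extend $H_n^0$ to a matrix $H_n$. Its column at $u_{n,l,\xi}$ is

$$\frac{\xi_1\cdots\xi_r}{2^rr!\,\tau^{3r-4}}\,a_{n,l}.$$

Its other new columns are zero, including those at $u_{m,l,\xi}$ with $m\ne n$. By (5), we have the polynomial identity $H_n\hat z_i^{\circ r}=H_n^0\zeta^{\circ r}+f_n$. Consequently,

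$$H_nZ_i^{\circ r}=\hat A_{i+1,n}Z_{i+1}.$$

Put $\hat A_{i,n}=H_n\operatorname{diag}(r\hat z_i(x_n)^{\circ(r-1)})$. Its old columns are those of $G_n$, so the family is independent. Since $u_{n,l,\xi}(x_n)=O(\tau^3)$, its new columns are $O(\tau^{3(r-1)-(3r-4)})=O(\tau)$. The new rows of $Z_i$ are also $O(\tau)$. Differentiating the polynomial identity at $x_n$ gives

$$\hat A_{i,n}\,\partial\hat z_i(x_n)=J_n+\partial f_n(x_n)=J_n .$$

For small $\tau$, layer $i$ therefore has all the required properties.

*Step 4: the weights.* Stack the $\hat A_{i+1,n}$ vertically into $A$, and the $H_n$ into $H$. Lemma 8 applies with $B=Z_i^{\circ r}$, whose rows span $V_{i+1}$. It gives $W_{i+1}$ with

$$W_{i+1}Z_i^{\circ r}=Z_{i+1},\qquad \hat A_{i+1,n}W_{i+1}=H_n\quad\text{for all }n .$$

Finally, let $W_1$ be the coefficient matrix of the linear forms $\hat z_1$. By upward induction, $z_i(x_n)$ is the $n$-th column of $Z_i$. In particular, the network interpolates. By downward induction, $A_i(x_n)=\hat A_{i,n}$. □

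## B Proofs of the Sharpness Bounds

### B.1 Constants and Layer Blocks

We have $\sum_{j\ge i}\omega_j\le1/k_i$, and hence $\sum_ii\omega_i\le2$. Gibbs' inequality gives $-\sum\omega_i\log\omega_i\le\sum\omega_i\log2^i\le\log4$. Therefore

$$\prod_iw_i^{\omega_i}=r^{\rho/\kappa},\qquad \prod_i\omega_i^{-\omega_i}=\kappa r^{-\rho/\kappa}\in[1,4],\qquad \frac{\mathcal A}4\le r^{2\rho/\kappa}\delta\le\mathcal A. \tag{6}$$

For $P,M\succeq0$, the Schur product theorem gives $P\circ(\lambda_{\max}(M)I-M)\succeq0$, so

$$\lambda_{\max}(P\circ M)\le\big(\max_nP_{nn}\big)\lambda_{\max}(M). \tag{7}$$

We apply this to block matrices by repeating each entry of $P$ over a block.

**Lemma 9 (Layer blocks).** *At an interpolating minimum, let $\lambda_i=\ell\big((A_i(x_n))_n,(b_i(x_n))_n\big)$. Then its sharpness is at least $2\max_i\lambda_i$, and $\lambda_{\rm flat}\le8\prod_i\lambda_i^{\omega_i}$.*

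*Proof.* By (1), $2\lambda_i$ is the top eigenvalue of the $i$-th diagonal block of the positive semidefinite Hessian. So the sharpness lies between $2\max\lambda_i$ and $2\sum\lambda_i$. Each $\lambda_i$ is positive, since $A_i(x_n)W_ib_i(x_n)=w_iy_n$ and $Y\ne0$.

If $\prod t_i^{w_i}=1$, the rescaling $W_i\mapsto t_iW_i$ preserves the network function and replaces $\lambda_i$ by $\lambda_i/t_i^2$. Take $t_i^2=\lambda_i/(\omega_iS)$ with $S=\prod(\lambda_i/\omega_i)^{\omega_i}$. The rescaled minimum has sharpness at most $2S$, and (6) finishes the proof. □

### B.2 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Let $2\lambda$ be the sharpness, and write $m_i=m_i(\nu)$. On the support of $\nu$, put $g_i=A_i^\top p/\|p\|$. By (1), $\langle g_i,z_i\rangle=w_i\|p\|>0$.

The entries of $D_\theta p_\theta[U]$ are forms of degree $k_h$. Hence (2) gives

$$Q(U):=\int\Big(\sum_ig_i^\top U_ib_i\Big)^2d\nu\le\lambda\|U\|^2 .$$

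The quadratic form $Q$ has rank at most $s$. Its trace on any subspace $\mathcal U$ is therefore at most $\lambda\min\{s,\dim\mathcal U\}$.

*Step 1: small spaces with large trace.* Let $\mathcal E_i$ be the span of the vectors $z_i(x)$ over the support of $\nu$. The entries of $z_i$ are forms of degree $k_i$, so $\dim\mathcal E_i\le n_i$.

Let $\mathcal F_1$ be the span of the support. For $i\ge2$, let $\mathcal F_i$ be the line spanned by the all-ones vector in $\mathbb R^{d_{i-1}}$ if $r$ is even, and let $\mathcal F_i=\mathcal E_{i-1}$ if $r$ is odd. Denote orthogonal projections by $\Pi$. For $i\geq2$, write $z=z_{i-1}$ and $d=d_{i-1}$. Then

$$\|\Pi_{\mathcal F_i}b_i\|\ge\begin{cases}d^{-1/2}\sum_j|z_j|^r&r\text{ even},\\ \|z\|^{-1}\sum_j|z_j|^{r+1}&r\text{ odd}.\end{cases}$$

In both cases, the power-mean inequality yields

$$\|\Pi_{\mathcal F_i}b_i\|^2\ge d_{i-1}^{1-r}\|z_{i-1}\|^{2r}. \tag{8}$$

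We also have $\|\Pi_{\mathcal E_i}g_i\|\ge w_i\|p\|/\|z_i\|$.

Let $\mathcal U_i=\mathcal E_i\otimes\mathcal F_i$, viewed as a space of perturbations of layer $i$. The trace of $Q$ on $\mathcal U_i$ is $\int\|\Pi_{\mathcal E_i}g_i\|^2\|\Pi_{\mathcal F_i}b_i\|^2d\nu$. It is at least $\bar T_i:=\int T_i\,d\nu$, where

$$T_1=\frac{w_1^2\|p\|^2}{\|z_1\|^2},\qquad T_i=\frac{w_i^2\|p\|^2\,d_{i-1}^{1-r}\|z_{i-1}\|^{2r}}{\|z_i\|^2}\quad(i\ge2).$$

Applying the trace bound to $\mathcal U_i$ and to $\bigoplus_i\mathcal U_i$ gives

$$\bar T_i\le\lambda\min\{s,\dim\mathcal U_i\},\qquad\sum_i\bar T_i\le\lambda s .$$

*Step 2: telescoping.* Since $r\omega_i=\omega_{i-1}$ and $z_h=p$,

$$\prod_iT_i^{\omega_i}=r^{2\rho/\kappa}\delta\,\|p\|^{2-2/\kappa}.$$

Write $I_a=\int\|p\|^ad\nu$. Weighted AM–GM and (6) give $\sum_iT_i\ge\prod_i(T_i/\omega_i)^{\omega_i}=\mathcal A\|p\|^{2-2/\kappa}$. Hence $\lambda s\ge\mathcal AI_{2-2/\kappa}$, which is the bound with denominator $s$. By (6), it remains to prove

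$$\lambda\prod_im_i^{\omega_i}\ge r^{2\rho/\kappa}\delta\,I_{2-2/\kappa}. \tag{9}$$

If $m_1=\min\{s,n_1R_1(\nu)\}$, then $\bar T_i\le\lambda m_i$ for all $i$. In this case (9) follows from Hölder's inequality $\prod\bar T_i^{\omega_i}\ge\int\prod T_i^{\omega_i}d\nu$.

*Step 3: the case $m_1=1/\sigma$.* Put $v=\int\|z_1\|^2d\pi$. Consider the perturbation $U_1=W_1\Pi_{\mathcal F_1}$ of the first layer alone. It has $\|U\|^2\le v/\sigma$ and $Q(U)=w_1^2I_2$. Thus

$$\lambda m_1\ge w_1^2I_2/v .$$

Let $q=1-\omega_1$. Then $\omega_1/q\ge1$ and $2\omega_1+\beta q=2-2/\kappa$. Hölder's inequality, Step 2 and Jensen's inequality give

$$\begin{aligned}\prod_{i\ge2}(\lambda m_i)^{\omega_i}&\ge\Big(\int\prod_{i\ge2}T_i^{\omega_i/q}d\nu\Big)^q\\&=r^{2\rho/\kappa}\delta\,w_1^{-2\omega_1}\Big(I_\beta\int\|z_1\|^{2\omega_1/q}d\pi\Big)^q\\&\ge r^{2\rho/\kappa}\delta\,w_1^{-2\omega_1}I_\beta^q\,v^{\omega_1}.\end{aligned}$$

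Multiply by $(\lambda m_1)^{\omega_1}$ and use Hölder's inequality once more, in the form $I_2^{\omega_1}I_\beta^q\ge I_{2-2/\kappa}$. This proves (9). □

*Proof of Theorem 1.* Place mass $\|x_n\|^{2k_h}/N$ at $x_n/\|x_n\|$ for each $n$ with $y_n\ne0$. This is a test measure with $s\le N$ and $R_i(\nu)\le R_i$. Theorem 3 gives the stated inequality.

For the uniform estimate, note that $R_i\le M_i=\binom{d_0+k_i-1}{k_i}$. The standard bounds on binomial coefficients give

$$(d_0/k_i)^{k_i}\le M_i\le(2\mathrm ed_0/k_i)^{k_i}\quad(k_i\le d_0),\qquad M_i\le(2\mathrm ek_i/d_0)^{d_0}\quad(k_i>d_0).$$

Summing over the geometric sequence $k_i$, we obtain

$$\sum_{i\ge1}\frac{\log M_i}{k_i}=\frac{\log^2d_0}{2\log r}+O(\log(2d_0)), \tag{10}$$

with an absolute implied constant. The claim follows from $m_i\le M_i^2$ and $\omega_i\le1/k_i$. □

### B.3 Spreading a Layer

We use the following fact [Vershynin, 2012, Theorem 5.39]. Let an $n\times q$ matrix have independent isotropic sub-gaussian rows. For every $t\geq0$, its least singular value satisfies

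$$s_{\min}\ge\sqrt n-C\sqrt q-t\quad\text{with probability at least }1-2\mathrm e^{-ct^2}, \tag{11}$$

where $c,C$ depend only on the sub-gaussian norm of the rows. Put $\gamma=(2r-1)!!$.

**Lemma 10 (Spreading).** *Let $\varepsilon>0$, let $(\zeta_i,G_i)$ be a layer of a profile, and let $q\ge C(r,\varepsilon)N(N+d_h)$. There is a layer $(\zeta',G')$ with $q$ entries and the same $J_n$ such that, for all families $b$ and $H$,*

$$\ell(G',b)\le(1+\varepsilon)\,\ell(G_i,b),\qquad \ell\big(H,(\zeta'(x_n)^{\circ r})_n\big)\le(\gamma+\varepsilon)\,q^{1-r}\,\ell(H,c_{i+1}).$$

*Proof.* Project $\zeta_i$ orthogonally onto the span of the vectors $\zeta_{i,n}$ and the rows of the $G_{i,n}$. This preserves (3) and all relevant inner products. We may therefore assume that $\zeta_i$ has $q_0\le N(d_h+1)$ entries.

Let $\Gamma\in\mathbb R^{q\times q_0}$ have rows $g_j^\top/\sqrt q$, where the $g_j$ are independent standard Gaussian vectors. Put $\zeta'=\Gamma\zeta_i$ and $G_n'=G_{i,n}\Gamma^+$.

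By (11), $\Gamma^\top\Gamma\succeq I/(1+\varepsilon)$ with probability at least $3/4$. On this event, (3) holds for $(\zeta',G')$, and

$$[G'_nG_m'^\top]_{n,m}\preceq(1+\varepsilon)[G_{i,n}G_{i,m}^\top]_{n,m}.$$

The Schur product theorem gives the first inequality.

Write $\zeta_{i,n}=\|\zeta_{i,n}\|u_n$ with unit vectors $u_n$, and let $K$ be their Gram matrix. Then

$$\langle\zeta'(x_n)^{\circ r},\zeta'(x_m)^{\circ r}\rangle=q^{1-r}\|\zeta_{i,n}\|^r\|\zeta_{i,m}\|^rB_{nm},\qquad B_{nm}=\frac1q\sum_j\langle g_j,u_n\rangle^r\langle g_j,u_m\rangle^r .$$

By Wick's formula, $\mathbb EB=\sum_l\gamma_lK^{\circ l}$. The sum runs over $0\le l\le r$ with $l\equiv r\pmod 2$, and the coefficients are nonnegative with sum $\gamma$.

Moreover, $\mathbb E\|B-\mathbb EB\|_F^2\le N^2(4r-1)!!/q$. By Markov's inequality, $B\preceq\mathbb EB+\varepsilon I$ with probability at least $3/4$.

The matrix $\mathbb EB+\varepsilon I$ has the form $P$ for even $r$ and $P\circ K$ for odd $r$. In both cases $P\succeq0$ has diagonal entries $\gamma+\varepsilon$. The second inequality follows from (7). The two events hold together with positive probability. □

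### B.4 Proof of Theorem 4

*Part (a).* By (1), an interpolating minimum defines a profile with $\zeta_i=z_i$, $G_{i,n}=A_i(x_n)$ and $J_n=\partial p(x_n)$. In the notation of Lemma 9, $\lambda_1=\ell(G_1,c_1)$.

For $i\ge2$, test the $i$-th block on $U_i=v\mathbf 1^\top/\sqrt{d_{i-1}}$ with $\|v\|=1$. By (8), $\lambda_i\ge d_{i-1}^{1-r}\ell(G_i,c_i)$. The sharpness is therefore at least $2\max\lambda_i\ge2\prod\lambda_i^{\omega_i}\ge2\delta\Lambda$.

*Part (b).* Strict AM–GM gives $\gamma<r^r$. Fix $\varepsilon=\varepsilon(r)>0$ with $(1+\varepsilon)^2(\gamma+\varepsilon)^{1/r}\le r$. Put $q_i=d_i-N_0$ for $i\le h-2$, and $q=\lfloor d_{h-1}/N\rfloor$. Choose $C_r$ so large that Lemma 10 applies to each $q_i$ and

$$q_i\ge\frac{d_i}{1+\varepsilon},\qquad q\ge\frac{d_{h-1}}{(1+\varepsilon)N},\qquad q>d_h .$$

Fix a profile and write $\ell_i=\ell(G_i,c_i)$.

*Step 1: the lower layers.* For $i\le h-2$, apply Lemma 10 with $q_i$ entries to obtain $(\zeta_i',G_i')$.

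*Step 2: the last hidden layer.* Choose $N$ disjoint groups of $q$ neurons. Let $\tau>0$ and $t_n=\|\zeta_{h-1,n}\|^2+\tau$. Let $\zeta'_{h-1,n}$ equal $\sqrt{t_n/q}$ on group $n$ and zero elsewhere.

Fix $R\in\mathbb R^{d_h\times q}$ of rank $d_h$ with $R\mathbf 1=0$. Define $W_h$ on group $n$ by

$$q^{-1}(t_n/q)^{-r/2}\,y_n\mathbf 1^\top+\tau R,$$

and by zero outside the groups. Then $W_h(\zeta'_{h-1,n})^{\circ r}=y_n$.

The matrix $G'_{h-1,n}=W_h\operatorname{diag}(r(\zeta'_{h-1,n})^{\circ(r-1)})$ is supported on group $n$. It has rank $d_h$, since on the vectors of that group orthogonal to $\mathbf 1$ it acts as a nonzero multiple of $R$. The family is therefore independent. As $\tau\to0$,

$$\|G'_{h-1,n}\|_{\rm op}=r\|y_n\|/\sqrt{t_n}+o(1)\le\|G_{h-1,n}\|_{\rm op}+o(1),$$

where we used $G_{h-1,n}\zeta_{h-1,n}=ry_n$.

Put $b'_{1,n}=x_n$ and $b'_{i+1,n}=(\zeta'_{i,n})^{\circ r}$. The groups are disjoint, so the block matrices defining $\ell(G'_{h-1},b)$ and $\ell(I,b'_h)$ are block diagonal. The top eigenvalue of a symmetric matrix dominates that of each diagonal block. Hence, for every fixed $b$,

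$$\ell(G'_{h-1},b)\le\ell(G_{h-1},b)+o(1),\qquad \ell(I,b_h')=\frac{q^{1-r}}N\max_nt_n^r\le q^{1-r}\ell_h+o(1).$$

*Step 3: assembly.* Lemma 10 and Step 2 give $\ell(G_1',b_1')\le(1+\varepsilon)\ell_1$ and

$$\ell(G_i',b_i')\le(1+\varepsilon)(\gamma+\varepsilon)\,q_{i-1}^{1-r}\ell_i+o(1)\qquad(2\le i<h).$$

Put $G'_{h,n}=I$. By Theorem 6, continuity of $\ell$ and Lemma 9, we have $\lambda_{\rm flat}\le8\prod\ell(G_i',b_i')^{\omega_i}$. Let $\tau\to0$ and use $\sum_{i\ge2}\omega_i\le1/r$ and $\omega_h=1/\kappa$. We obtain

$$\lambda_{\rm flat}\le8(1+\varepsilon)^2(\gamma+\varepsilon)^{1/r}N^{(r-1)/\kappa}\,\delta\prod_i\ell_i^{\omega_i}.$$

Taking the infimum over profiles proves (b). □

## C Random Designs and Critical Step-Sizes

### C.1 An Eigenvalue Estimate

**Lemma 11.** *Let $N\ge3$, and let $v_1,\dots,v_N\in\mathbb R^M$ be i.i.d. unit vectors with $\mathbb Ev_1v_1^\top=I/M$. With probability at least $1-N^{-5}/M$,*

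$$\lambda_{\max}\Big(\frac1N\sum_nv_nv_n^\top\Big)\le\mathrm e^2\max\Big\{\frac1M,\frac{\log N}N\Big\}.$$

*Proof.* The matrix Chernoff inequality [Tropp, 2012, Theorem 1.1] gives, for $t\ge N/M$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_nv_nv_n^\top\Big)\ge t\Big)\le M\Big(\frac{\mathrm eN}{Mt}\Big)^t .$$

Take $t=\mathrm e^2\max\{N/M,\log N\}$. If $M\le N$, the right side is at most $M\mathrm e^{-t}$. If $M>N$, it is at most $M(N/M)^2\mathrm e^{-t}$, because $t\ge\mathrm e^2$. Both quantities are at most $N^2\mathrm e^{-t}/M\le N^{-5}/M$. □

### C.2 Proof of Corollary 5

*Lower bounds.* Apply Theorem 3 to the empirical measure. The labels have unit norm, so $\sigma=\lambda_{\min}^+(XX^\top/N)$.

For both input distributions, $\sqrt{d_0}\,x_n$ is isotropic with absolutely bounded sub-gaussian norm. If $N\ge C'd_0$ for a large absolute constant $C'$, then (11) gives $\sigma\ge1/(4d_0)$ with probability at least $1-2\mathrm e^{-c'N}$. Otherwise we use $m_1\le N$. In either case $m_1\le C\min\{N,d_0\}$.

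For even $r$, we have $m_i\le\min\{N,M_i\}$ for $i\geq2$, and $m_h^{\omega_h}\le N^{1/\kappa}\le\mathrm e$. This proves the lower bound in (a).

For every $r$, we have $m_i\le\min\{N,d_0^{a_i}\}$ for $i\geq2$. In (b), the condition $r^{h-2}\ge\log N$ forces $h\to\infty$. Since $\omega_i=(r-1)r^{-i}/(1-r^{-h})$,

$$\sum_{i\le h}\omega_i\min\{\alpha,a_i\}\to E_r(\alpha), \tag{12}$$

and the term $i=h$ tends to zero. This proves the lower bound in (b).

*Upper bound on the sphere.* Take a basis of the forms of degree $k_i$ that is orthonormal for the uniform measure on the sphere. Let $\zeta_i$ be the vector of these forms, multiplied by $M_i^{-1/2}$.

The function $\|\zeta_i\|^2$ does not depend on the choice of basis, so it is rotation invariant. It therefore equals $\|x\|^{2k_i}$, and (4) applies. Since $\sum_i1/M_i\le2$, the conclusion of Lemma 11 holds for all $i$ at once with probability at least $1-2N^{-5}$.

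Let $j$ be the first index with $M_j>N/\log N$. The $i$-th eigenvalue in (4) is at most $\mathrm e^2/\min\{N,M_i\}$ for $i<j$. For $i\ge j$, it is at most $\log N$ times this quantity. Since $d_0^{k_j}\ge M_j\ge\sqrt N$, these logarithms contribute at most

$$(\log N)^{1/k_j}\le(2k_j\log d_0)^{1/k_j}\le3\log d_0 .$$

This proves (a). The $M_i$ are increasing, and $M_i=d_0^{k_i+o(1)}$ for each fixed $i$. The spherical case of (b) follows from (12).

*Upper bound on the hypercube.* Let $k$ be the least power of $r$ with $k\ge\max\{\alpha,r\}$, and put $j_i=\min\{k_i,k\}$. The difference $k_i-j_i$ is even. Split the coordinates into two nearly equal halves. Assign one half to the odd layers and the other to the even layers.

Let $\chi_i(x)$ list the multilinear monomials of degree $j_i$ in the half assigned to layer $i$. Multiply them by $\|x\|^{k_i-j_i}$, and normalize so that $\|\chi_i\|=1$ on the cube. The entries of $\chi_i$ are forms of degree $k_i$. Put

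$$\zeta_1=\chi_1,\qquad G_{1,n}=w_1y_n\chi_1(x_n)^\top,\qquad J_n=G_{1,n}\,\partial\chi_1 .$$

Then $J_nx_n=k_hy_n$.

Write $x=(t_1,\dots,t_{d_0})$. For $i\ge2$, let $\psi_i(x)=\big((t_l^2-t_1^2)\,t_1^{k_i-2}\big)_{l=2}^{d_0}$. This vector vanishes on the cube, and the rows of $\partial\psi_i(x_n)$ form a basis of $x_n^\perp$.

By Euler's identity, the matrix $J_n-w_iy_n\chi_i(x_n)^\top\partial\chi_i(x_n)$ annihilates $x_n$. It therefore equals $B_{i,n}\,\partial\psi_i(x_n)$ for some matrix $B_{i,n}$. For every $\tau>0$, the choice

$$\zeta_i=(\chi_i,\ \psi_i/\tau),\qquad G_{i,n}=\big(w_iy_n\chi_i(x_n)^\top,\ \tau B_{i,n}\big)$$

satisfies (3). We have $\ell(G_h,c_h)\le1$. Letting $\tau\to0$, and using (7) for the first layer, we obtain

$$\Lambda\le r^{2\rho/\kappa}\prod_{i<h}\lambda_{\max}\Big(\frac1N\sum_nv_i(x_n)v_i(x_n)^\top\Big)^{\omega_i}.$$

Here $v_i=\chi_i$ if $r$ is even or $i=1$, and $v_i=\chi_i\otimes\chi_{i-1}$ otherwise.

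Consecutive layers use disjoint coordinates. So in both cases the entries of $v_i$ are distinct characters of the cube, up to a common factor. Thus $v_i$ is a unit vector whose second moment is a multiple of the identity. Its dimension is at least $c(r,\alpha)\,d_0^{\min\{a_i,k\}}$.

As functions on the cube, only boundedly many of the $v_i$ are distinct. Lemma 11 therefore bounds the $i$-th eigenvalue by $d_0^{-\min\{\alpha,a_i\}+o(1)}$, uniformly in $i$, with probability tending to one. Theorem 4(b), (6) and (12) give the upper bound in (b).

*Nonsingularity.* For both distributions and $n\ne m$, we have $\mathbb P(|\langle x_n,x_m\rangle|\ge t)\le2\mathrm e^{-d_0t^2/2}$. With probability tending to one, all these inner products are at most $d_0^{-1/3}$ in absolute value. Since $k_{h-2}\ge(\log N)/r\to\infty$, the matrix $(X^\top X)^{\circ k_{h-2}}$ is then strictly diagonally dominant for large $d_0$. □

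### C.3 Proof of Corollary 2

For unit inputs and labels, the label factor of Theorem 1 equals one. Theorem 1 and (4) give

$$\exp(-C\log^2(2d_0))\,\mathcal A\le\lambda_{\rm flat}\le22r\,\mathcal A .$$

Substituting these bounds and Corollary 5(b) into $\eta_{\rm crit}=c_{\rm opt}/\lambda_{\rm flat}$ proves both statements. □
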